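# On the Kinetic Price of Conditional Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional flow matching avoids solving a transport problem by fixing one probability path for each data point or minibatch. We determine how much kinetic energy this must waste. For a standard Gaussian source and $N$ data points in $\mathbb R^d$, put $n=2+(\log N)/d$. Up to universal constants, the best achievable worst-case ratio of kinetic energy to squared Wasserstein distance is
$$n^{1-2/d}\quad(d\ge3),\qquad\qquad \log n\quad(d=2).$$
The lower bound covers all conditional paths and all minibatch couplings of size at most $N^{0.49}$. It survives every marginal-preserving correction and every time change, even when these are fitted to the data. The upper bound is attained by an explicit scheme in which particles leave the source at random times. The best ratio for the usual Gaussian paths has order $n$, so they are optimal up to constants exactly when $d\gtrsim\log n$. For independent samples from a fixed regular target, the exponent $1-2/d$ reappears in a lower bound on the finite-sample energy bias of every fixed scheme.

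## 1 Introduction

A flow-based generative model turns a finite dataset into a velocity field that carries a source distribution to the data. Flow matching (FM) [16, 17] does this cheaply. It prescribes a path for each data point and obtains the marginal velocity by regression. Optimal transport (OT) is the usual benchmark for the resulting flow, since the least possible kinetic energy is the squared Wasserstein distance. How close can the cheap construction come to this benchmark?

Lim [15] studies this question through empirical flow matching (EFM), where the target is replaced by its empirical measure. That work gives a criterion for the exact minimizer to have a rotational part. It also describes the flux-null corrections, which change the velocity without changing the marginals. It then asks for sources, schedules and corrections that control the energy. Shaul et al. [22] optimize the energy within the family of Gaussian paths. Neither work determines whether some other conditional construction could close the gap to OT.

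We answer this up to universal constants. The obstruction does not come from rotation. It arises because a conditional path must approach its data point without knowing the scale at which that point is separated from the rest of the data.

We prove the following results.

- **A universal lower bound.** Every conditional scheme loses a factor of order $n^{1-2/d}$ on some dataset, or $\log n$ in the plane. Minibatch OT, flux-null corrections and fitted schedules do not remove this loss. In fixed dimension, neither does a change of source within a broad class.
- **A matching construction.** A simulation-free scheme with batch size one achieves this factor on every dataset. Its exact EFM minimizer needs no correction.
- **The exact order for Gaussian paths.** There is one dataset on which all Gaussian paths lose a factor of order $n$. A geometric noise schedule never loses more.
- **A bias for independent samples.** For a fixed regular target and $d\ge3$, the plug-in OT cost has bias $O(N^{-2/d})$. No fixed scheme with batch size one has energy bias $O(N^{-2/d}(\log N)^{1-2/d})$.

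Throughout, $d\ge2$ and $\gamma=\mathcal N(0,I_d)$. The letters $c,C$ denote positive universal constants unless another dependence is stated. Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 A Variational Prelude: Energy, Length and Flux Equivalence

Let $p=(p_t)_{t\in[0,1]}$ be a weakly continuous path of probability measures. A velocity $u$ *realizes* $p$ if $\partial_tp_t+\nabla\cdot(p_tu_t)=0$. Two such velocities are flux-equivalent in the terminology of [15]. Define
$$\mathcal E(u)=\int_0^1\!\!\int|u_t|^2\,dp_t\,dt,\qquad \mathcal A(p)=\inf_{u\text{ realizes }p}\mathcal E(u),$$
$$\operatorname{Len}(p)=\sup_{t_0<\dots<t_J}\sum_{j=1}^JW_2(p_{t_{j-1}},p_{t_j}).$$
By [1, Theorem 8.3.1] and Cauchy–Schwarz,
$$W_2^2(p_0,p_1)\le\operatorname{Len}(p)^2\le\mathcal A(p)\le\mathcal E(u).\tag{1}$$
The length depends only on the marginals and is unchanged by reparametrizing time. A lower bound on it therefore applies to all flux-equivalent samplers, run on any schedule. Our worst-case lower bounds concern $\operatorname{Len}^2$, and our upper bounds concern $\mathcal E$ for the uncorrected minimizer.

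## 3 Conditional Schemes and Empirical Flow Matching

A dataset is a tuple $(x^{(1)},\dots,x^{(N)})$ of points of $\mathbb R^d$, with repetitions allowed. We write
$$\hat p_1=\frac1N\sum_{i=1}^N\delta_{x^{(i)}},\qquad W=W_2(\gamma,\hat p_1),\qquad n=2+\frac{\log N}{d}.$$

**Definition 3.1.** A *conditional scheme with batch size $B$* is a family of probability measures $p_t(\cdot\mid x_1,\dots,x_B)$, measurable in the batch and weakly continuous in $t\in[0,1]$, such that
$$p_0(\cdot\mid x_1,\dots,x_B)=\gamma,\qquad p_1(\cdot\mid x_1,\dots,x_B)=\frac1B\sum_{b=1}^B\delta_{x_b}.$$
Its *empirical path* is
$$\hat p_t=\mathbb E\,p_t(\cdot\mid x^{(i_1)},\dots,x^{(i_B)}),$$
where the indices are drawn uniformly, with or without replacement. The scheme may depend on $N$ and $d$.

If the conditional paths are the laws of a random interpolant $Z_t$, square-loss regression on $\dot Z_t$ gives the EFM minimizer $\hat v_t(z)=\mathbb E[\dot Z_t\mid Z_t=z]$. This velocity realizes $\hat p$.

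**Example 3.2 (Gaussian Paths).** Let $p_t(\cdot\mid x)=\mathcal N(a_tx,\sigma_t^2I_d)$, where $(a_t,\sigma_t)$ moves continuously in $[0,\infty)^2$ from $(0,1)$ to $(1,0)$. This includes rectified flow and the variance-preserving diffusion paths. For differentiable, positive coefficients,
$$\hat v_t(z)=\frac{\dot a_t}{a_t}z+\Big(\frac{\dot a_t}{a_t}\sigma_t^2-\sigma_t\dot\sigma_t\Big)\nabla\log\hat p_t(z).$$
This is a gradient for every dataset (see, e.g., [19]). Thus the skew-symmetric term in the criterion of [15] vanishes identically for these paths.

**Example 3.3 (Minibatch Couplings).** Draw $B$ independent Gaussian points, couple them to the data batch by any rule, and interpolate a pair drawn from that coupling. This is a scheme with batch size $B$. Minibatch OT [20, 24] is a special case.

**Example 3.4 (The Staggered Scheme).** Put $s_1=n^{-8}$ and
$$w(s)=\begin{cases}e^{-s},&s\ge1,\\ (8s\log n)^{-1},&s_1\le s<1,\\ (3ns)^{-1},&0<s<s_1,\end{cases}\qquad \tau(s)=\int_s^\infty w(r)\,dr.$$
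The function $\tau$ decreases from $\infty$ to $0$. Independently of the data point $x$, draw $X_0\sim\gamma$ and an independent $V\in(0,1)$ with $\mathbb P(V\le v)=v^2$. Set
$$S_t=\tau^{-1}\Big(\log_+\frac V{1-t}\Big),\qquad Z_t=e^{-S_t}x+\sqrt{1-e^{-2S_t}}\,X_0,\tag{2}$$
where $\tau^{-1}(0)=\infty$ and $S_1=0$. The particle rests at $X_0$ until time $1-V$ and then follows a variance-preserving path to $x$. Training is simulation-free, and the regression is not given $V$.

## 4 The Unavoidable Energetic Bias of EFM Samplers

### 4.1 The Sharp Worst-Case Ratio

Define
$$\Lambda=\begin{cases}n^{1-2/d},&d\ge3,\\ \log n,&d=2.\end{cases}$$

**Theorem 4.1 (Kinetic price of conditional flow matching).** *Let $d\ge2$ and $N\ge1$.*

*(a) Let $0\le\beta<1/2$. For every conditional scheme with $B\le N^\beta$, there is a dataset of size $N$ such that*
$$\operatorname{Len}(\hat p)^2\ge c_\beta\,\Lambda\,W^2,$$
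*where $c_\beta>0$ depends only on $\beta$.*

*(b) For every dataset of size $N$, the EFM minimizer of the staggered scheme generates a well-posed flow on $[0,1)$ and satisfies*
$$\mathcal E(\hat v)\le C\,\Lambda\,W^2.$$

By (1), the minimax ratio has order $\Lambda$ whether energy is measured by $\mathcal E(\hat v)$, $\mathcal A(\hat p)$ or $\operatorname{Len}(\hat p)^2$. In particular, a constant-factor guarantee is possible exactly when $\log N=O(d)$.

The following heuristic explains the exponent in fixed dimension. A particle crosses about $n$ dyadic shells around its data point, so it spends time $O(1/n)$ in most of them. Suppose the point carries mass $h^d$, which OT can collect at cost about $h^{d+2}$. A typical shell of radius $\theta h$ contains mass about $h^d/n$ from the point's own particles and $(\theta h)^d$ from the others. Passing mass $h^d$ through this shell costs about
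$$h^{d+2}\,\frac{\theta^2}{1/n+\theta^d}.$$
At $\theta=n^{-1/d}$ the extra factor is of order $n^{1-2/d}$. In the plane, each shell with $n^{-1/2}\le\theta\le1$ contributes a constant, which gives $\log n$.

The obstruction also holds for other sources, including the Student-$t_\nu$ sources with $\nu>2$ considered in [15].

**Proposition 4.2 (Other sources).** *Fix $d\ge2$. Let $p_0$ have a bounded density that is bounded below by a positive constant on some cube, and a finite moment of some order greater than two. Then Theorem 4.1(a) holds with $p_0$ in place of $\gamma$, for some $\beta>0$ and a constant that both depend on $p_0$.*

### 4.2 Gaussian Paths

**Theorem 4.3 (Kinetic price of Gaussian paths).** *Let $d\ge2$ and $N\ge1$.*

*(a) There is a dataset of size $N$ on which every Gaussian path satisfies $\operatorname{Len}(\hat p)^2\ge c\,n\,W^2$.*

*(b) There is a variance-preserving Gaussian path, depending only on $n$, such that $\mathcal E(\hat v)\le C\,n\,W^2$ for every dataset of size $N$.*

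Part (a) includes coefficients fitted to the dataset, such as the kinetic optimal paths of [22]. In part (b), $\log\sigma_t$ decreases at an essentially constant rate until $\sigma_t$ has order $N^{-1/d}$. This is a geometric noise schedule of the kind used in [23].

For $d\ge3$ we have $n/\Lambda=n^{2/d}$. Hence, when $d\gtrsim\log n$, a diffusion path with a geometric schedule is minimax optimal up to a constant among all the schemes of Theorem 4.1(a). In every fixed dimension, staggering improves on all Gaussian paths by an unbounded factor. In the plane it reduces the ratio from $\log N$ to $\log\log N$.

### 4.3 Independent Samples from a Fixed Target

The hard datasets above are clustered and close to the source. The same exponent appears for independent samples from a target that may be far from the source.

**Theorem 4.4 (Finite-sample energy bias).** *Fix $d\ge3$ and $p_1=(\nabla\varphi)_\#\gamma$, where $\varphi\in C^2$ and $\kappa I_d\preceq\nabla^2\varphi\preceq\kappa^{-1}I_d$ for some $\kappa\in(0,1]$. Fix a scheme with batch size one, which may depend on $p_1$ but not on $N$. For $N$ independent samples from $p_1$, put*
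$$e_N=N^{2/d}\big(\mathbb E\,\mathcal A(\hat p)-W_2^2(\gamma,p_1)\big).$$
*Then $e_N\in(0,\infty]$ and*
$$\sum_{k\ge1}e_{2^k}^{-d/(d-2)}<\infty.$$
*In particular, $\limsup_N e_N/(\log N)^{1-2/d}=\infty$. In contrast, $\mathbb E\,W^2-W_2^2(\gamma,p_1)=O(N^{-2/d})$.*

## 5 Conclusion

Choosing conditional paths before seeing the whole dataset costs a factor of order $\Lambda$ in worst-case kinetic energy. This cost belongs to the marginal path, so removing rotational components cannot eliminate it. Geometric diffusion schedules attain the optimal order in high dimension. In low dimension they do not, and a mixture of many noise levels at each time does.

**Limitations.** We study exact empirical minimizers. We make no claim about trained networks, discretization error or sample quality. The constants are not optimized, and the ratio grows only when $\log N$ is large compared with $d$. Theorem 4.4 does not cover schemes that are retuned for each $N$. Dimension one and batch sizes of order $\sqrt N$ or more are not treated.

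# Appendix

## A Related Work

**Flow matching and optimal transport.** Diffusion and rectified flows generally fail to produce the OT map [9, 12]. The closest quantitative work is [22]. It optimizes over Gaussian paths and shows that the linear path is asymptotically best in that family when $N/\sqrt d\to0$. Energy tails and flux equivalence for EFM are studied in [15], following the gauge viewpoint of [11]; see also [14]. We know of no earlier lower bound of this kind for all conditional paths, or of a matching guarantee relative to $W^2$. The parameter $(\log N)/d$ also governs collapse in empirical diffusions [4, 10].

**Related constructions.** Fixing routes before the demand is known, and comparing with the best routing in hindsight, is the viewpoint of oblivious routing [21]. Random clocks are used in [26] to produce heavy-tailed sources. Ours leaves the source unchanged. Its flux integrates heat-kernel gradients over scales, so it resembles the Poisson fields used in random matching [2] and generative modeling [25].

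**Borrowed tools.** Lemma B.1 is a standard multiscale quantization argument (compare [6]). The property of density-constrained projections used in Lemma B.2 is known from [8]. The density bound in Lemma B.3 uses McCann's interpolation [18].

## B Proof of Theoretical Results

### B.1 Preliminaries

Write $\ell=(\log N)/d=n-2$. For measures of equal mass, $W_2^2$ denotes the optimal quadratic cost. It is subadditive under sums of measures. We use three facts.

First, a ball of radius $r\sqrt d$ has volume at most $(5r)^d$.

Second, the Gaussian rate–distortion bound [7, Chapter 10] states that $\mathbb E|X-Y|^2\ge dN^{-2/d}$ if $Y\sim\gamma$ and $X$ takes at most $N$ values. Therefore
$$W^2\ge dN^{-2/d}\ge de^{-2n}.\tag{3}$$

Third, put $R=4\sqrt{dn}$. Since $1+r^2\le8e^{r^2/8}$ and $\int e^{|y|^2/4}d\gamma=2^{d/2}$,
$$\int_{|y|>R}(1+|y|^2)\,d\gamma\le8e^{-2dn}2^{d/2}\le8e^{-2n}.\tag{4}$$

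**Lemma B.1.** *Let $0\le\nu\le\gamma$ have mass $K/N$, with $K$ an integer. There is a sum $\hat\nu$ of $K$ atoms of mass $1/N$ such that $W_2^2(\nu,\hat\nu)\le Cdn^2e^{-2\ell}$.*

*Proof.* If $e^\ell<10$, send all mass to the origin. Otherwise take nested grids of mesh $r_j=40\sqrt n\,e^{-\ell}2^j$ for $0\le j\le j_*$, where $j_*\le2n$ is the last index with $r_j\le4\sqrt n$. The level-$j$ cubes meeting $\{|y|\le R\}$ lie in $\{|y|\le2R\}$, so there are at most $N2^{-jd}$ of them.

Start with the restriction of $\nu$ to $\{|y|\le R\}$. In round $j$, remove from each level-$j$ cube as many packets of mass $1/N$ as possible, and send them to its center. At most $2^{-jd}\le4^{-j}$ mass remains afterwards. Hence round $j$ costs at most $dr_j^24^{1-j}=4dr_0^2$.

Finally, send all remaining mass, including that outside the ball, to the origin. Its total is a multiple of $1/N$. By (4), this costs at most $R^24^{-j_*}+8e^{-2n}\le Cdr_0^2$. Summing over the rounds proves the lemma. ∎

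### B.2 Proof of Theorem 4.1(a)

Since $\operatorname{Len}\ge W$ and $\Lambda\le n$, we may assume that $\ell$ exceeds a large constant depending on $\beta$. All limits below are as $\ell\to\infty$, uniformly in $d$. Set
$$\eta=\frac{1-2\beta}3,\qquad h=e^{-(1-\eta)\ell},\qquad m=\lfloor\eta\ell/4\rfloor,\qquad h_k=2^{-k}h,$$
and let $\varepsilon=B^2(15h)^d+mh$. We have $B^2(15h)^d\le(15e^{-2\eta\ell})^d$, $h\le e^{-2\eta\ell}$ and $16^m\le e^{0.7\eta\ell}$. It follows that
$$16^mm^4\varepsilon\to0,\qquad \frac{h^2+ne^{-\ell}}{h_m}\to0.\tag{5}$$

**Step 1: a piecewise uniform approximation.** Tile $\mathbb R^d$ by a grid of cubes $Q$ of side $h$. Let $\gamma_Q$ be $\gamma$ conditioned on $Q$, and let $U_Q$ be uniform on $Q$.

On a one-dimensional grid interval $I$, the conditional Gaussian and uniform distribution functions differ by at most $h\sup_I|y|$. The monotone map between these laws therefore moves points by at most $h^2\sup_I|y|$. Applying this in each coordinate gives
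$$\sum_Q\gamma(Q)W_2^2(\gamma_Q,U_Q)\le4dh^4.$$

Let $q_Q\le h^d$ be $\gamma(Q)$ rounded down to a multiple of $2^{md}/N$. At most $(15/h)^d$ cubes meet $\{|y|\le2\sqrt d\}$, and they carry mass at least $3/4$. Their total rounding loss is at most $(15e^{-\ell}/h_m)^d\le1/4$. Hence $\sum_Qq_Q\ge1/2$.

Apply Lemma B.1 to $\nu=\gamma-\sum_Qq_Q\gamma_Q$. By (5),
$$W_2^2\Big(\gamma,\ \sum_Qq_QU_Q+\hat\nu\Big)\le dh_m^2.\tag{6}$$

**Step 2: a random dataset with hidden scales.** Include the atoms of $\hat\nu$ as fixed data points. Divide the other indices into blocks of size $Nq_Q$, one for each cube with $q_Q>0$. Independently for each such cube:

1. Draw a level $k(Q)\in\{1,\dots,m\}$ with probabilities $\pi_k$ proportional to $4^k$.
2. Cut $Q$ into subcubes of side $h_{k(Q)}$. Draw one independent uniform point, called a *site*, in each.
3. Assign the indices of the block to the sites uniformly at random, with equally many indices per site.

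A single data point from this block is uniform on $Q$ and independent of $k(Q)$. Given that point and the level, the other sites remain uniform in their subcubes.

Put $\omega=\sum_k\pi_kh_k^2$. Then
$$\pi_kh_k^2=\omega/m\quad\text{for every }k,\qquad \omega\ge h_m^2=4^{-m}h^2.\tag{7}$$
Moving each subcube to its site and using (6) gives
$$W\le\sqrt d\,h\quad\text{always},\qquad \mathbb EW\le2\sqrt{d\omega}.\tag{8}$$
If some realization has $\operatorname{Len}^2\ge mW^2$, we are done. We may therefore assume that, for all realizations and all $t$,
$$W_2^2(\hat p_t,\gamma)\le mdh^2.\tag{9}$$

**Step 3: a test function.** For functions on $[0,\infty)$, write
$$\langle f\rangle=5^dd\int_0^\infty f(r)r^{d-1}dr,\qquad \Sigma(u)=\sup_{r>0}\sum_{k\in\mathbb Z}u'(2^kr)^2.$$
Fix a smooth nonincreasing $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Define a profile $u$ and a number $\lambda\le m$ as follows.

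- If $d\ge3$, take $u(r)=\chi(5m^{1/d}r)$ and $\lambda=m^{1-2/d}$. Then $\langle u\rangle\le1/m$, $\langle u'^2\rangle\le Cm^{2/d-1}$ and $\Sigma(u)\le Cm^{2/d}$.
- If $d=2$, take $\lambda=\lfloor\log_4m\rfloor$ and $u(r)=\lambda^{-1}\sum_{j=1}^\lambda\chi(2^jr)$. The derivatives of the summands are supported on different dyadic intervals. Hence $\langle u\rangle+\langle u'^2\rangle\le C/\lambda$ and $\Sigma(u)\le Cm/\lambda^2$.

In both cases $u(0)=1$, $u$ vanishes on $[1,\infty)$, $\lambda\ge c_\beta\Lambda$, and
$$\langle u\rangle\to0,\qquad \langle u'^2\rangle+\frac{\Sigma(u)}m\le\frac C\lambda,\qquad \big\|\nabla^2[u(|\cdot|)]\big\|_{\rm op}\le Cm.\tag{10}$$

For a site $a$ of level $k$, put
$$\phi_a(z)=dh_k^2\,u\Big(\frac{|z-a|}{\sqrt d\,h_k}\Big).$$
If $a\in Q$, this function is supported in the closed ball $Q^+$ of radius $\sqrt d\,h$ concentric with $Q$. Define
$$\phi=\max_a\phi_a,\qquad \psi=\max_a|\nabla\phi_a|^2,\qquad F(t)=\int\phi\,d\hat p_t,\qquad G(t)=\int\psi\,d\hat p_t.$$
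Sites of level $k$ have intensity at most $\pi_kh_k^{-d}$, so $\mathbb EF(0)\le d\omega\langle u\rangle$. Evaluating $\phi$ at the sites gives $\mathbb EF(1)\ge d\omega\sum_Qq_Q\ge d\omega/2$. Thus
$$\mathbb EF(1)-\mathbb EF(0)\ge\Delta:=d\omega/4.\tag{11}$$

**Step 4: the gradient is small on average.** Fix $t$. Draw a batch from the random dataset, and then draw $Z$ from its conditional law at time $t$. We have $\mathbb EG(t)=\mathbb E\psi(Z)$.

Call the batch *bad* if two of its entries belong to blocks whose balls $Q^+$ intersect. This includes two entries from the same block. Each ball meets at most $15^d$ of these balls, so the probability of a bad batch is at most $B^2(15h)^d\le\varepsilon$. Since $\psi\le dh^2\Sigma(u)$, bad batches contribute at most
$$\varepsilon\,4^md\omega\,\Sigma(u)\le d\omega\,\Sigma(u)/m.$$

Now condition on the indices of a good batch, its values, and $Z$. Given the batch, $Z$ is independent of the dataset. Each block has been sampled at most once, so every level still has law $\pi$. Given the levels, the unsampled sites are still uniform in their subcubes. By the intensity bound, their contribution to $\mathbb E\psi(Z)$ is at most $d\omega\langle u'^2\rangle$.

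At most one sampled cube has $Z\in Q^+$. Let $a$ be its sampled site, and put $r=|Z-a|/(\sqrt d\,h)$. By (7), this site contributes
$$\sum_k\pi_kdh_k^2\,u'(2^kr)^2\le d\omega\,\Sigma(u)/m.$$
Together with (10), these bounds give
$$\mathbb EG(t)\le G_*:=Cd\omega/\lambda.\tag{12}$$

**Step 5: concentration of $F$.** A superscript $Q$ denotes the result of independently resampling the block of $Q$. The Efron–Stein inequality [5, Theorem 3.1] gives
$$\operatorname{Var}F(t)\le\mathbb E\sum_Q\big(F(t)-F^Q(t)\big)_+^2.$$
A batch meets this block with probability at most $Bq_Q$, and $0\le\phi^Q\le dh^2$. Therefore
$$F(t)-F^Q(t)\le y_Q+dh^2Bq_Q,\qquad y_Q:=\int(\phi-\phi^Q)_+\,d\hat p_t.$$
At any point, at most one block can lower the maximum when it is resampled. Hence $\sum_Qy_Q\le dh^2$. We also have $y_Q\le dh^2\,\hat p_t(Q^+)$.

Compare $Q^+$ with the concentric ball of radius $2\sqrt{dh}$. Mass entering $Q^+$ from outside this ball travels at least $\sqrt{dh}$. By (9),
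$$\hat p_t(Q^+)\le(10\sqrt h)^d+mh\le Cmh.$$
Since $\sum_Qq_Q^2\le h^d$, we obtain
$$\operatorname{Var}F(t)\le C(dh^2)^2\varepsilon\le C16^m\varepsilon\Delta^2.$$
Put $J=m^2$. By (5), for every $t$,
$$\operatorname{Var}F(t)\le\frac{\Delta^2}{128J^2}.\tag{13}$$

**Step 6: the length.** The function $t\mapsto\mathbb EF(t)$ is continuous. By (11), there are deterministic times $t_0<\dots<t_J$ between which its successive increments equal $\Delta/J$. By (12), (13) and the inequalities of Markov and Chebyshev, for each $j$ the event
$$F(t_j)-F(t_{j-1})\ge\frac\Delta{2J},\qquad G(t_j)\le4G_*$$
has probability at least $1/2$.

Apply Taylor's formula to a function $\phi_a$ that attains the maximum at $z'$. By (10),
$$\phi(z')-\phi(z)\le\sqrt{\psi(z')}\,|z'-z|+Cm|z'-z|^2.$$
Let $\delta_j=W_2(\hat p_{t_{j-1}},\hat p_{t_j})$, and integrate against an optimal coupling. On the event above,
$$\frac\Delta{2J}\le2\sqrt{G_*}\,\delta_j+Cm\delta_j^2,$$
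and hence
$$\delta_j\ge\frac cJ\min\Big\{\frac\Delta{\sqrt{G_*}},\sqrt{m\Delta}\Big\}\ge\frac cJ\sqrt{\lambda d\omega}.$$
Summing over $j$ and using (8), we get $\mathbb E\sum_j\delta_j\ge c\sqrt\lambda\,\mathbb EW$. Some realization therefore satisfies $\operatorname{Len}(\hat p)\ge c\sqrt\lambda\,W$. ∎

### B.3 Proof of Proposition 4.2

Constants may now depend on $p_0$ and $d$, and we may assume that $N$ is large.

Let $0\le\nu\le p_0$ have mass that is a multiple of $1/N$. Run one round of the procedure in Lemma B.1 on the ball of radius $r=N^{1/(4d+4)}$, with mesh $1/r$, and send the rest to the origin. If $p_0$ has a moment of order $2+\alpha$, the cost is at most
$$C(r^{-2}+r^{2+2d}/N+r^{-\alpha})\le CN^{-2b}$$
for some $b\in(0,1/d]$.

Take $h=N^{-b/2}$, $m=\lfloor(b\log N)/20\rfloor$ and $\beta=b/4$. Then $16^mm^4\varepsilon\to0$ and $N^{-b}/h_m\to0$.

Suppose $p_0\ge\kappa$ on a cube, with $0<\kappa\le1$. For grid cubes inside it, let $q_Q$ be $\kappa h^d$ rounded down to a multiple of $2^{md}/N$. Set $q_Q=0$ otherwise. Quantizing $\nu=p_0-\sum_Qq_QU_Q$ gives (6) for $p_0$, and $\sum_Qq_Q\ge q_*$ for a constant $q_*>0$.

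Since $\langle u\rangle\to0$, inequality (11) holds with $\Delta=q_*d\omega/2$. The only other property of the source used in Steps 2–6 is the bound on the mass of a ball in Step 5. It holds up to a constant because the density is bounded. ∎

### B.4 Entropy Estimates

Let $P_s=e^{s\mathsf L}$ be the Ornstein–Uhlenbeck semigroup, with $\mathsf Lf=\sum_i\partial_i^2f-z\cdot\nabla f$. The density of $\mathcal N(e^{-s}x,(1-e^{-2s})I_d)$ with respect to $\gamma$ is
$$k_s(x,z)=(1-e^{-2s})^{-d/2}\exp\Big(\frac{|x|^2}2-\frac{|e^{-s}z-x|^2}{2(1-e^{-2s})}\Big).\tag{14}$$
We identify measures with their densities relative to $\gamma$. Put
$$f_s=P_s\hat p_1,\qquad \operatorname{Ent}f=\int f\log f\,d\gamma,\qquad \mathcal I(s)=\int\frac{|\nabla f_s|^2}{f_s}\,d\gamma.$$
For $s>0$, $f_s$ is a finite sum of Gaussian functions. This justifies the differentiations below.

We use the following standard facts [3]: $|\nabla P_sg|\le P_s|\nabla g|$, $\frac d{ds}\operatorname{Ent}f_s=-\mathcal I(s)$, and $e^{2s}\mathcal I(s)$ is nonincreasing. We also use the integrated evolution variational inequality [1, Chapter 11],
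$$W_2^2(P_r\mu,\nu)-W_2^2(\mu,\nu)\le2r\big(\operatorname{Ent}\nu-\operatorname{Ent}P_r\mu\big).\tag{15}$$
It holds for probability measures with finite second moments and, by scaling, for measures of equal mass.

Sum (15) over consecutive intervals of length $r$ with $\nu=\gamma$, and let $r\to0$. This gives
$$\int_0^\infty s\,\mathcal I(s)\,ds\le\int_0^\infty\operatorname{Ent}f_s\,ds\le\frac{W^2}2.\tag{16}$$
In particular $\mathcal I(1)\le W^2$. Convexity of Fisher information also gives $\mathcal I(s)\le\int|x|^2d\hat p_1+d/(2s)$. Therefore
$$\int_1^\infty e^s\,\mathcal I(s)\,ds\le eW^2,\qquad s\,\mathcal I(s)\le C(d+W^2)\quad(s\le1).\tag{17}$$

The improvement from $n$ to $\Lambda$ rests on a version of (16) for the part of the density above a given height. For $A\ge1$, let
$$\Phi_A(u)=u\log(u/A)-u+A,\qquad \Psi_A(u)=\Phi_A(u)\mathbf 1_{\{u>A\}},\qquad H_A(f)=\int\Psi_A(f)\,d\gamma.$$
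The function $\Psi_A$ is convex, and
$$-\frac d{ds}H_A(f_s)=\int_{\{f_s>A\}}\frac{|\nabla f_s|^2}{f_s}\,d\gamma.\tag{18}$$

**Lemma B.2.** *For a measure $\mu$ of mass at most one, let $D_A(\mu)$ be the minimum of $W_2^2(\mu,\nu)$ over measures $\nu\le A\gamma$ of the same mass. If $\mu$ has finite support, then*
$$\int_0^\infty H_A(P_s\mu)\,ds\le\tfrac12D_A(\mu).$$

*Proof.* The minimum exists by weak compactness and lower semicontinuity. Fix $s>0$, put $f=P_s\mu$, and let $g$ attain $D_A(f)$.

We claim that $g\ge f\wedge A$. The diagonal part of an optimal plan from $f$ to $g$ has marginal at most $g$. So the off-diagonal part has first marginal at least $\zeta=(f\wedge A-g)_+$. Modify the plan by leaving an amount $\zeta$ of this moving mass in place. The new second marginal is at most $g+\zeta\le A$. The cost strictly decreases unless $\zeta=0$, which proves the claim.

The function $\Phi_A$ decreases on $[0,A]$ and vanishes at $A$. As $f$ and $g$ have equal mass, the claim yields
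$$\operatorname{Ent}f-\operatorname{Ent}g=\int\big(\Phi_A(f)-\Phi_A(g)\big)d\gamma\ge H_A(f).$$
Now (15) with $\nu=g$ gives
$$2rH_A(P_s\mu)\le D_A(P_s\mu)-D_A(P_{s+r}\mu)+2r\big(\operatorname{Ent}P_s\mu-\operatorname{Ent}P_{s+r}\mu\big).$$
Sum over $s=s_*+jr$, $j\ge0$. The right side telescopes, entropy is bounded below, and $H_A(P_s\mu)$ is nonincreasing in $s$. Letting $r\to0$ gives
$$2\int_{s_*}^\infty H_A(P_s\mu)\,ds\le D_A(P_{s_*}\mu).$$
Finally let $s_*\to0$, using that $\sqrt{D_A}$ is $1$-Lipschitz for $W_2$. ∎

**Lemma B.3.** *If $d\le n$ and $1\le A\le n$, then*
$$\int_0^{s_1}H_A(f_s)\,ds\le CA^{-2/d}W^2.$$

*Proof.* For $A\le10$, use $\Psi_A\le\Phi_1$ and (16). Assume $A>10$. Let $T$ be the Brenier map from $\gamma$ to $\hat p_1$, and put
$$E=\{y:|y|\le R,\ |T(y)-y|\le1/R\},\qquad \mu'=T_\#(\gamma|_E),\qquad \mu''=T_\#(\gamma|_{E^c}).$$
Since $\Psi_A(2u)=2\Psi_{A/2}(u)$, convexity gives
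$$H_A(f_s)\le H_{A/2}(P_s\mu')+H_{A/2}(P_s\mu'').$$

*The measure $\mu'$.* Let $\theta=(10/A)^{1/d}$ and $T_\theta=(1-\theta)T+\theta\,\mathrm{id}$. Monotonicity of $T$ implies $|T_\theta(y)-T_\theta(y')|\ge\theta|y-y'|$. So the pushforward of Lebesgue measure by $T_\theta$ has density at most $\theta^{-d}$. For $y\in E$ we also have $|T_\theta(y)|^2\le|y|^2+3$. Hence
$$(T_\theta)_\#(\gamma|_E)\le e^{3/2}\theta^{-d}\gamma\le(A/2)\gamma.$$
It follows that $D_{A/2}(\mu')\le\theta^2W^2\le10A^{-2/d}W^2$. Lemma B.2 bounds the contribution of $\mu'$.

*The measure $\mu''$.* By Markov's inequality, (3) and (4),
$$\gamma(E^c)\le2R^2W^2,\qquad \int|x|^2d\mu''\le2W^2+2R^2\gamma(E^c)+16e^{-2n}\le CR^4W^2.$$
Here $R^2\le16n^2$. The function $u\log_+u$ is convex, vanishes at zero and dominates $\Psi_{A/2}$. Jensen's inequality and (14) therefore give, for $s\le s_1$,
$$H_{A/2}(P_s\mu'')\le\int\Big(\frac d2\log\frac1s+\frac{|x|^2}2\Big)d\mu''\le Cn^4W^2\log\frac1s.$$
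The integral over $(0,n^{-8})$ is at most $CW^2/n\le CA^{-2/d}W^2$. ∎

### B.5 Proof of Theorem 4.1(b)

**Step 1: the exact minimizer.** By (2), $S_t=\infty$ with probability $(1-t)^2$. On $(0,\infty)$, its density is $(1-t)^2b_t(s)w(s)$, where
$$b_t(s)=2e^{2\tau(s)}\mathbf 1\{1-t<e^{-\tau(s)}\},\qquad \int_0^1b_t(s)\,dt=2e^{\tau(s)}.$$
When $S_t$ is finite, differentiating (2) gives
$$\dot Z_t=\frac{\nabla_z\log k_{S_t}(x,Z_t)}{(1-t)\,w(S_t)}.$$
Put $\rho_t=1+\int_0^\infty b_twf_s\,ds$. Then
$$\hat p_t=(1-t)^2\rho_t\,\gamma,\qquad \hat v_t=\frac1{(1-t)\rho_t}\int_0^\infty b_t(s)\nabla f_s\,ds.$$
On compact subintervals of $[0,1)$, $b_t$ is bounded and supported away from $s=0$. For $s$ away from zero, (14) gives $|\nabla_z\log k_s|/w(s)\le C'(|x|+|z|)$, and the spatial derivatives of $k_s$ are $O(e^{-s})$ locally in $z$. Thus $\hat v_t$ is locally Lipschitz with linear growth, uniformly on such time intervals. Its flow is well posed and has marginals $\hat p_t$ [1, Section 8.1].

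For $\Omega\subset(0,\infty)$, define
$$\mathcal E_\Omega=\int_0^1\!\!\int\frac{\big|\int_\Omega b_t\nabla f_s\,ds\big|^2}{\rho_t}\,d\gamma\,dt.$$
Then $\mathcal E(\hat v)=\mathcal E_{(0,\infty)}$. Cauchy–Schwarz with weight $b_twf_s$ gives
$$\mathcal E_\Omega\le2\int_\Omega e^{\tau(s)}\frac{\mathcal I(s)}{w(s)}\,ds.\tag{19}$$
Put $s_0=e^{-3n}s_1$, so that $\tau(s_0)\le3$. It suffices to bound $\mathcal E_\Omega$ on the four intervals cut out by $s_0$, $s_1$ and $1$.

**Step 2: direct bounds.** By (16), (17) and (19),
$$\mathcal E_{[1,\infty)}\le CW^2,\qquad \mathcal E_{[s_1,1)}\le CW^2\log n,\qquad \mathcal E_{[s_0,s_1)}\le CnW^2.$$
For $s<s_0$ we have $e^{\tau(s)}\le e^3(s_0/s)^{1/2}$. By (17) and (3),
$$\mathcal E_{(0,s_0)}\le Cns_0(d+W^2)\le CW^2.$$
We always have $\log n\le C\Lambda$. If $d>n$, then $n^{2/d}\le3$ and the proof is complete. It remains to improve the bound on $[s_0,s_1)$ when $d\le n$.

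On this interval $b_t\le2e^6$. Write $s=2r$ and split
$$\nabla f_{2r}=\nabla P_rf_r^{\rm lo}+\nabla P_rf_r^{\rm hi},\qquad f_r^{\rm lo}=f_r\wedge n-1,\qquad f_r^{\rm hi}=(f_r-n)_+.$$
We bound the two contributions separately, uniformly in $t$.

**Step 3: the low part.** Here we use $\rho_t\ge1$. In $L^2(\gamma)$, the spectral theorem gives
$$\|\nabla g\|=\|(-\mathsf L)^{1/2}g\|,\qquad \int_0^\infty\|(-\mathsf L)^{1/2}P_rg\|^2dr\le\tfrac12\|g\|^2.$$
By duality and Cauchy–Schwarz,
$$\Big\|\int_{s_0/2}^{s_1/2}b_t(2r)\,\nabla P_rf_r^{\rm lo}\,dr\Big\|^2\le C\int_0^{s_1}\|f_r^{\rm lo}\|^2dr.\tag{20}$$
For every $u\ge0$,
$$(u\wedge n-1)^2\le8\Phi_1(u)+48\sum_{1\le2^j\le n}2^j\,\Psi_{2^j}(u).$$
For $u\le4$, this follows from $\Phi_1''\ge1/4$. For $u>4$, choose $A=2^j$ with $2A\le u\wedge n<4A$, and use $\Psi_A(u)\ge\Psi_A(2A)\ge A/3$.

By (16) and Lemma B.3, the right side of (20) is at most
$$CW^2\sum_{1\le2^j\le n}2^{j(1-2/d)}\le C\Lambda W^2.$$
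The constant is universal because $1-2/d\ge1/3$ when $d\ge3$.

**Step 4: the high part.** Here we use $\rho_t\ge\int_{s_0}^{s_1}b_twf_s\,ds$. The gradient bound and Cauchy–Schwarz imply
$$\frac{|\nabla P_rf_r^{\rm hi}|^2}{P_rf_r}\le P_r\Big(\mathbf 1_{\{f_r>n\}}\frac{|\nabla f_r|^2}{f_r}\Big).$$
Argue as for (19), with $1/w(s)=3ns$, and use (18). The contribution of the high part is at most
$$Cn\int_0^{s_1}r\Big(-\frac d{dr}H_n(f_r)\Big)dr\le Cn\int_0^{s_1}H_n(f_r)\,dr\le Cn^{1-2/d}W^2.$$
The last inequality is Lemma B.3 with $A=n$. This completes the proof. ∎

### B.6 Proof of Theorem 4.3

*(a)* We may assume that $\ell$ is large. Put $m=\lfloor\ell/100\rfloor$, $\epsilon=2^{-10m}$ and $\xi_k=2^{m+k}$ for $0\le k\le m$. For a scalar standard Gaussian $Y$, let
$$X=Y+\epsilon\,\zeta(Y),\qquad \zeta(y)=\sum_{k=1}^m\sin(\xi_ky).$$
The identity
$$\mathbb E\sin(\xi Y)\sin(\theta Y)=\tfrac12\big(e^{-(\xi-\theta)^2/2}-e^{-(\xi+\theta)^2/2}\big)\tag{21}$$
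gives $\mathbb E\zeta(Y)^2\le Cm$.

The map $y\mapsto y+\epsilon\zeta(y)$ is $2$-Lipschitz. Apply it coordinatewise to the quantization of $\gamma$ from Lemma B.1. If $\mu$ is the law of $X$, the resulting dataset satisfies
$$W_2(\hat p_1,\mu^{\otimes d})\le\sqrt d\,\epsilon^2,\qquad W^2\le Cdm\epsilon^2.\tag{22}$$

It suffices to show that $\operatorname{Len}(\hat p)\ge\sqrt d\,m\epsilon/6$ for every Gaussian path. We may assume $\operatorname{Len}(\hat p)\le\sqrt d\,m\epsilon$. Then every $\hat p_t$ has second moment $d(1+O(m\epsilon))$, which forces
$$a_t^2+\sigma_t^2=1+O(m\epsilon).$$

Let $t_k$ be the first time at which $\sigma_t=1/\xi_k$. For $1\le k\le m$ and $t\in\{t_{k-1},t_k\}$, the number $\theta=a_t\xi_k$ equals $\xi_k+o(1)$, uniformly as $m\to\infty$. Taylor's formula and (21) give
$$\mathbb E\cos(\theta X)=e^{-\theta^2/2}-\theta\epsilon\,\mathbb E[\zeta(Y)\sin(\theta Y)]+O(\theta^2\epsilon^2m^2)=-\tfrac12\xi_k\epsilon\,(1+o(1)).$$
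The function $g_k(z)=d^{-1/2}\xi_k^{-1}\sum_{i=1}^d\cos(\xi_kz_i)$ is $1$-Lipschitz. By (22), at these two times
$$\int g_k\,d\hat p_t=-\tfrac12\sqrt d\,\epsilon\,\big(e^{-\sigma_t^2\xi_k^2/2}+o(1)\big).$$
Since $\frac12(e^{-1/2}-e^{-2})>1/6$, we get $W_2(\hat p_{t_{k-1}},\hat p_{t_k})\ge\sqrt d\,\epsilon/6$. Summing over $k$ proves (a).

*(b)* Let $s_*=e^{-2n}$. Define $w_*(s)$ to be $e^{-s}$ on $[1,\infty)$, $(2ns)^{-1}$ on $[s_*,1)$, and $(ss_*)^{-1/2}$ on $(0,s_*)$. Its integral $M$ is at most $4$. Define $s(t)$ by $\int_{s(t)}^\infty w_*=Mt$, and take $a_t=e^{-s(t)}$ and $\sigma_t^2=1-a_t^2$. Then $\hat v_t=-\dot s(t)\nabla\log f_{s(t)}$. By (16), (17) and (3),
$$\mathcal E(\hat v)=M\int_0^\infty\frac{\mathcal I(s)}{w_*(s)}\,ds\le C\big(nW^2+s_*(d+W^2)\big)\le CnW^2.\qquad∎$$

### B.7 Proof of Theorem 4.4

Constants may depend on $d$. By the superposition principle [1, Theorems 8.2.1 and 8.3.1], $\mathcal A(p)$ is the minimum of $\mathbb E\int_0^1|\dot Z_t|^2dt$ over random absolutely continuous curves with marginals $p_t$.

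**Step 1: removing the population transport.** Put $\psi(y)=\varphi(y)-|y|^2/2$ and $T_t=\mathrm{id}+t\nabla\psi$. Each $T_t$ is a diffeomorphism with $\kappa I_d\preceq DT_t\preceq\kappa^{-1}I_d$. If $Z_t=T_t(Y_t)$, expanding the square gives
$$|\dot Z_t|^2=|DT_t(Y_t)\dot Y_t|^2+\frac d{dt}\big(2\psi(Y_t)+t|\nabla\psi(Y_t)|^2\big).\tag{23}$$
The points $y_i=T_1^{-1}(x^{(i)})$ are independent with law $\gamma$. Moreover,
$$q_t:=(T_t^{-1})_\#\hat p_t=\frac1N\sum_{i=1}^NK_t(y_i,\cdot)$$
for kernels $K_t$ that do not depend on $N$, with $K_0(y,\cdot)=\gamma$ and $K_1(y,\cdot)=\delta_y$.

After averaging over the data, both $Y_0$ and $Y_1$ have law $\gamma$. The time integral of the last term in (23) therefore has mean $\int|\nabla\psi|^2d\gamma=W_2^2(\gamma,p_1)$. Hence
$$e_N\ge\kappa^2r_N,\qquad r_N:=N^{2/d}\,\mathbb E\,\mathcal A(q)\ge d,$$
where the last inequality follows from (3).

Applying (23) instead to the geodesic from $\gamma$ to $q_1$ gives
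$$0\le\mathbb EW^2-W_2^2(\gamma,p_1)\le\kappa^{-2}\,\mathbb EW_2^2(\gamma,q_1),$$
where the first inequality is convexity of $W_2^2$. For $d\ge3$, Ledoux and Zhu [13] prove that $\mathbb EW_2^2(\gamma,q_1)=O(N^{-2/d})$. This gives the last assertion of the theorem.

**Step 2: time spent in shells.** For $\rho>0$, define
$$M(\rho)=\int_0^1\!\!\int K_t\big(y,\{z:\rho/2\le|z-y|\le\rho\}\big)\,\gamma(dy)\,dt.$$
This does not depend on $N$, and $\sum_{j\in\mathbb Z}M(2^j)\le2$.

Let $\phi(z)=\max_i\chi(|z-y_i|/\rho)$, with $\chi$ as in Appendix B.2. It is $C/\rho$-Lipschitz. It is locally constant outside the union $\Omega$ of the shells $\{\rho/2\le|z-y_i|\le\rho\}$. Integrating along an optimal random curve gives
$$\int\phi\,d(q_1-q_0)\le\frac C\rho\,\mathcal A(q)^{1/2}\Big(\int_0^1q_t(\Omega)\,dt\Big)^{1/2}.$$
A ball of radius $\rho$ has Gaussian mass at most $\rho^d$. So the left side has mean at least $1-N\rho^d$. By independence of the $y_i$,
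$$\mathbb E\int_0^1q_t(\Omega)\,dt\le M(\rho)+N\rho^d.$$
By Cauchy–Schwarz, there is $c_0\in(0,2^{-d})$ such that
$$\frac{2c_0\theta^2}{r_N}\le M(\rho)+\theta^d\qquad\text{whenever }\theta:=N^{1/d}\rho\le\tfrac12.\tag{24}$$

**Step 3: summation.** For each $k$ with $r_{2^k}<\infty$, put $\theta_k=(c_0/r_{2^k})^{1/(d-2)}\le1/2$. Choose a power of two $\rho_k$ such that
$$\theta_k/2<2^{k/d}\rho_k\le\theta_k.$$
Then (24) gives $2^k\rho_k^d\le M(\rho_k)$. For a fixed $\rho$, the numbers $2^k\rho^d$ with $\rho_k=\rho$ are distinct terms of a geometric progression, each at most $M(\rho)$. Their sum is at most $2M(\rho)$. Hence
$$\sum_k(\theta_k/2)^d\le2\sum_{j\in\mathbb Z}M(2^j)\le4.$$
Together with $e_N\ge\kappa^2r_N$, this proves the summability. If $e_N=O((\log N)^{1-2/d})$, the series would dominate a multiple of the harmonic series, which is impossible. ∎
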